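# Sharp Bayes Risk for Multi-objective Ranking and Selection with a Growing Pareto Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-objective ranking and selection (R&S) when the number of systems $r$, the Pareto set, and the simulation budget $n$ grow together. Outputs are normal with known covariances on a fixed number $d\ge2$ of objectives. The means are drawn independently from a compactly supported density with a regular Pareto front, such as the uniform density on a ball. For $n=r^{\beta+o(1)}$, we find the least expected number of misclassified systems over all sequential procedures. If $\beta\le1+1/d$, it is $r^{1-1/d+o(1)}$, like the size of the Pareto set itself. It is asymptotic to $V^2H^2r^2/n$ if $1+1/d<\beta<2$, and to $\sqrt{8/\pi}\,Hr/\sqrt n$ if $\beta>2$. Here $H$ is an explicit integral over the front, and $V$ is a universal constant defined by a sequential test for the sign of a Brownian drift. Neither depends on the correlations between objectives. A procedure that does not know the density attains both sharp limits to within any prescribed factor greater than one. For $\beta<2$, the static SCORE allocation falsely excludes almost all Pareto systems in expectation, even when it is computed from the true means.

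**Key Words and Phrases:** multi-objective simulation optimization, ranking and selection, Bayes risk, sequential analysis

## 1 INTRODUCTION

Multi-objective R&S asks which of finitely many systems are non-dominated when their performance vectors can only be estimated by simulation. Fixed-precision procedures sample until they can certify an answer. Fixed-budget procedures, which are our subject, spend a given number of replications as well as they can.

The standard fixed-budget theory holds the systems fixed, sends the budget to infinity, and maximizes the exponential rate at which the error probability vanishes [Glynn and Juneja 2004]. Feldman and Hunter [2018] developed this theory for two objectives. By then letting the number of non-Pareto systems grow, they obtained the SCORE allocation. Their limit keeps the Pareto set fixed and separated from the other systems. They note that one might expect the Pareto set to grow too, and they leave open how to obtain a meaningful limit when it does.

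Their experiments suggest a formulation. There, the means are drawn uniformly from a disc, and procedures are compared by the average number of systems they misclassify. We therefore study

$$\text{Problem } N:\quad \text{minimize } \mathbf E\,\#(\hat{\mathcal P}\,\triangle\,\mathcal P)\ \text{ over all sequential procedures with budget } n,$$

where $\mathcal P$ is the Pareto set of $r$ randomly generated systems and $\hat{\mathcal P}$ is the set returned. Problem $N$ is a dynamic program whose state contains a posterior for every system. We solve it asymptotically.

### 1.1 Questions Answered

All our results on Problem $N$ assume normal outputs with known covariances, and independent means from a compactly supported density with a regular front (Assumptions 1–3). The number of objectives $d$ is fixed, $r\to\infty$, and $n=r^{\beta+o(1)}$.

First, *how many systems must the best procedure misclassify?* Table 1 gives the answer, which is Theorem 3.2.

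**Table 1.** Optimal performance over all sequential procedures.

| Budget | Expected number misclassified | Probability of any misclassification |
|---|---|---|
| $\beta\le1+1/d$ | $r^{1-1/d+o(1)}$ | $\to1$ |
| $1+1/d<\beta<2$ | $\sim V^2H^2r^2/n$ | $\to1$ |
| $\beta>2$ | $\sim\sqrt{8/\pi}\,Hr/\sqrt n$ | $\sim\sqrt{8/\pi}\,Hr/\sqrt n$ |

In the middle range, almost all of the Pareto set can be recovered, although exact recovery is impossible. No guarantee on the probability of correct selection can describe this range.

Second, *what makes a problem hard?* To first order, the difficulty comes from disjoint pairs of systems that nearly tie on one objective. The constant $H$ measures how often such pairs occur. It involves the marginal standard deviations but not the correlations. Half of these pairs consist of two Pareto systems, whereas comparisons between Pareto systems disappear from the SCORE limit.

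Third, *can the optimum be reached without knowing how the systems were generated?* In both ranges with a sharp constant it can, up to a factor arbitrarily close to one (Theorem 5.1).

Finally, *how do static allocations compare?* Sample sizes fixed in advance need a budget of $r^{3-o(1)}$ to make the expected number of errors bounded, while $r^{2+o(1)}$ suffices sequentially. For $\beta<2$, the static SCORE allocation loses almost the entire Pareto set in expectation (Proposition 6.1). This does not contradict its theory, which assumes separated systems and takes $n\to\infty$ first.

### 1.2 Other Relevant Work

Applegate et al. [2020] extend SCORE to three or more objectives. Other allocation rules include MOCBA [Lee et al. 2010] and the myopic Bayesian rule of Branke and Zhang [2015]. In the bandit literature, Auer et al. [2016] introduce an elimination procedure for Pareto sets, Kone et al. [2024] bound the fixed-budget error probability, and Crepon et al. [2024] implement a procedure that is optimal as the confidence level tends to one. These guarantees concern a fixed instance. For one objective, Goldberger [2026] and Li and Wan [2026] show limits on attaining the optimal static rate adaptively. We know of no earlier sharp solution of Problem $N$ with a growing Pareto set.

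The closest work on counting errors compares each system with a *known* threshold. Xie and Frazier [2013] decompose that Bayesian problem into stopping problems when samples have a price. Tao et al. [2019] and Ouhamma et al. [2021] compete with a static oracle up to constant factors in the budget. In our problem, the boundary is formed by the unknown systems themselves, and most of the work lies in showing that the problem decouples nonetheless.

*Remark 1.* We borrow several ideas. Our screening stage is successive elimination in the style of Auer et al. [2016], and our lower bound puts a price on samples as in Xie and Frazier [2013]. Sequential tests for the sign of a drift go back to Chernoff [1961] and Bather [1962]; see Ekström and Vaicenavicius [2015] for zero–one loss. Near-ties are known to govern Bayes risk for one objective and a fixed number of systems [Komiyama et al. 2024]. Surface-order growth of random Pareto sets is known in stochastic geometry [Yukich 2015].

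## 2 PROBLEM SETTING AND FORMULATION

We now state the problem, our conventions, and our assumptions. All proofs are in the appendices.

### 2.1 Problem Statement

System $j\in\{1,\dots,r\}$ has an unknown mean $\mu_j\in\mathbb R^d$, where $d\ge2$ and all objectives are minimized. The Pareto set is $\mathcal P=\{j:\text{no } i\ne j\text{ has }\mu_i\le\mu_j\}$. A *procedure* chooses systems to simulate one replication at a time, using past observations and independent randomization. After at most $n$ replications, it returns a set $\hat{\mathcal P}$. Define

$$R^*(r,n)=\inf \mathbf E\,\#(\hat{\mathcal P}\triangle\mathcal P),\qquad P^*(r,n)=\inf\mathbf P\{\hat{\mathcal P}\ne\mathcal P\}.$$

Both criteria average over the systems and the simulation noise. The infima include procedures that know the distribution of the systems.

### 2.2 Terminology and Notational Conventions

Vector inequalities hold coordinatewise, $|\cdot|$ is the maximum norm, and $\mathbf 1=(1,\dots,1)$. A *diagonal* is a line parallel to $\mathbf 1$. For a set $Z$ of diagonals, $\operatorname{vol}(Z)$ is the $(d-1)$-volume of its trace on $\mathbf 1^\perp$. The standard normal upper tail is $Q$.

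Limits are taken as $r\to\infty$, and $L=\log r$. The letters $c,C$ denote positive constants that do not depend on $r$ and may change between uses. The notation $\tilde O$ hides a fixed power of $L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(r^{-A})$ for every $A$.

### 2.3 Assumptions

**Assumption 1.** *The pairs $(\mu_j,\Sigma_j)$ are i.i.d., and $\mu_j$ is independent of $\Sigma_j$. The matrices $\Sigma_j$ are known, with eigenvalues in a known interval $[c_a,c_b]\subset(0,\infty)$. Given these pairs, all replications are independent, and those of system $j$ are $N(\mu_j,\Sigma_j)$.*

Let $\sigma_{jk}^2$ be the $k$th diagonal entry of $\Sigma_j$.

**Assumption 2.** *The means have a density $f$ that is continuous and positive on a compact set $K$ and zero elsewhere.*

Let $F(x)=\mathbf P\{\mu_1\le x\}$ and $U=K+[0,\infty)^d$. The *depth* of $x$ is $u(x)=\max\{t:x-t\mathbf 1\in U\}$. It is nondecreasing and 1-Lipschitz, and $u(x+t\mathbf 1)=u(x)+t$. Hence $\partial U=\{u=0\}$ is a Lipschitz graph over $\mathbf 1^\perp$, and $F=0$ wherever $u\le0$. The *front* is $\Gamma=K\cap\partial U$.

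Call $q\in\Gamma$ *$\delta$-regular* if

- (R1) every $z\in U$ with $|z-q|<\delta$ belongs to $K$, and
- (R2) $\max_k(z_k-q_k)\ge\delta|z-q|$ for all $z\in K$.

Condition (R2) says that trade-offs between objectives at $q$ are bounded by $1/\delta$.

**Assumption 3.** *The front has positive surface area, and there are $a,C>0$ such that:*

*(a) $F(x+u(x)\mathbf 1)\le CF(x)$ for all $x\in U$;*

*(b) for all small $\delta$, the diagonals that meet $\{x\in K:u(x)\le\delta\}$ but contain no $\delta$-regular point form a set $Z_\delta$ with $\operatorname{vol}(Z_\delta)\le C\delta^a$.*

These assumptions cover the disc used by Feldman and Hunter [2018, §8.1], as well as nonconvex fronts.

**Proposition 2.1.** *Under Assumption 2, Assumption 3 holds if $K$ is a Euclidean ball. It also holds if $K=\{x\in\mathbb R^2:0\le x_1\le1,\ g(x_1)\le x_2\le g(0)\}$, where the difference quotients of $g$ lie in $[-b,-1/b]$ for some $b\ge1$.*

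## 3 CHARACTERIZATION OF THE OPTIMAL RISK

### 3.1 The Two Constants

Let $\nu$ be the inward unit normal of $U$, which exists almost everywhere on $\partial U$ and has nonnegative coordinates. Define

$$H=\sum_{k=1}^d\mathbf E[\sigma_{1k}]\int_\Gamma f\,\nu_k\,dS\in(0,\infty).$$

For the uniform density on a disc of radius $b$ with unit variances, $H=2/(\pi b)$.

The second constant does not depend on the problem. Let $X_t=\theta t+W_t$, where $W$ is a standard Brownian motion. A *sign test* observes $X$ until a stopping time $\tau$ and reports a sign, possibly using independent randomization. Let $e(\theta)$ be its probability of reporting the wrong sign for $\theta$, and let $s(\theta)=\mathbf E_\theta\tau$. Taking infima over sign tests, define

$$V=\inf\int_{-\infty}^\infty[e(\theta)+s(\theta)]\,d\theta,\qquad V_M=\inf\int_{-M}^M[e(\theta)+s(\theta)]\,d\theta.$$

**Lemma 3.1.** *We have $1/2\le V<\infty$, and $V_M\to V$ as $M\to\infty$. Restricting to tests with bounded $\tau$ does not change $V$. Any test with $\int e<\infty$ has $\int s>0$.*

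### 3.2 The Main Result

**Theorem 3.2.** *Let Assumptions 1–3 hold, and let $n=r^{\beta+o(1)}$ for a fixed $\beta\ge0$.*

1. *If $\beta\le1+1/d$, then $R^*(r,n)=r^{1-1/d+o(1)}$. Also, $\mathbf E\,\#\mathcal P=r^{1-1/d+o(1)}$.*
2. *If $1+1/d<\beta<2$, then*
$$R^*(r,n)\sim V^2H^2\,\frac{r^2}{n}.$$
3. *If $\beta>2$, then*
$$R^*(r,n)\sim P^*(r,n)\sim\sqrt{\frac8\pi}\;H\,\frac r{\sqrt n}.$$
4. *If $\beta<2$, then $P^*(r,n)\to1$.*

The change at $\beta=2$ has a simple cause. Below it, many near-ties compete for the budget. Above it, a near-tie that matters is rare, and when one occurs it can receive almost the whole budget.

## 4 REDUCTION TO PAIRWISE TIES

Assumptions 1–3 are in force from now on. Define

$$m_{ij}=\min_k(\mu_{jk}-\mu_{ik}),\qquad D_j=\max_{i\ne j}m_{ij},$$

so that $j\in\mathcal P$ exactly when $D_j<0$. Call $j$ *$t$-ambiguous* if $|D_j|\le t$. Call $i\ne j$ a *$t$-rival* of $j$ if $m_{ij}\ge-t$.

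**Lemma 4.1.** *The following hold uniformly in $0<t\le4$ and in measurable sets $Z$ of diagonals.*

1. *The number of $t$-ambiguous systems with means on $Z$ has expectation $O(rt\operatorname{vol}(Z))$ and is $O(rt\operatorname{vol}(Z)+L^2)$ w.o.p.*
2. *The number of systems that are $t$-ambiguous, or are $t$-rivals of a $t$-ambiguous system, is $O(L^2(rt+L^2))$ w.o.p.*

Next we isolate the single parameter that decides a close comparison. For systems $i\ne j$ and an objective $k$, let

$$\theta=\theta_{ijk}=\frac{\mu_{jk}-\mu_{ik}}{\sigma_{ik}+\sigma_{jk}}.$$

Let $v_j$ be the $k$th column of $\Sigma_j$ divided by $\sigma_{jk}$, and define $v_i$ likewise. Then $|v_i|,|v_j|\le\sqrt{c_b}$. Define *base points* $x,y$ by

$$\mu_j=x+\theta v_j,\qquad\mu_i=y-\theta v_i. \tag{1}$$

They satisfy $x_k=y_k$. A *third system* is one other than $i$ and $j$. Let $\mathcal G_{ijk}$ be the $\sigma$-field generated by $x$, $y$, all covariances, and the means of all third systems.

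**Proposition 4.2.** *Let $\eta=r^{-\zeta+o(1)}$ for a fixed $\zeta>1/d$. Put $t_0=\eta/\sqrt{c_a}$, $h=10\sqrt{c_b}\,t_0$, and $\Lambda=2rH$. For large $r$, the means and covariances determine a set $\mathcal T$ of triples $(i,j,k)$, called ties, with the following properties.*

1. *Distinct ties have no system in common. In a tie, $|\theta|\le t_0$, $\mu_{jl}-\mu_{il}\ge0.8h$ for $l\ne k$, and $m_{i'j}\le-0.9h$ for every third system $i'$. System $i$ is Pareto, and $j$ is Pareto exactly when $\theta<0$.*
2. *The event that $(i,j,k)$ is a tie is the intersection of $\{|\theta|\le t_0\}$ with an event in $\mathcal G_{ijk}$. Given $\mathcal G_{ijk}$ and that the triple is a tie, $\theta$ has density $(1+o(1))/(2t_0)$ on $[-t_0,t_0]$, uniformly. Moreover, $\mathbf E\,\#\mathcal T\sim2\Lambda t_0$.*
3. *The number of $2\eta$-ambiguous systems that are not the system $j$ of a tie has expectation $O(r\eta L^{-8})$. If $\zeta<1$, it is $O(r\eta L^{-8})$ with probability $1-O(r^{-c})$.*
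4. *Uniformly over measurable $g$ with $|g|\le1$, $\operatorname{Var}\sum_{\mathcal T}g(\theta)=\tilde O(r\eta)$.*
5. *The expected number of ties $(i,j,k)$ that coexist with a second tie, or with a $2\eta$-ambiguous system other than $j$, is $\tilde O(r^2\eta^2)$.*

By Part 2, for every measurable $g\ge0$,

$$\mathbf E\sum_{\mathcal T}g(\theta)=(1+o(1))\,\Lambda\int_{-t_0}^{t_0}g(\theta)\,d\theta. \tag{2}$$

Thus Problem $N$ behaves like a collection of separate sign tests whose drifts have constant intensity $\Lambda$.

## 5 A SEQUENTIAL PROCEDURE THAT ATTAINS THE LIMITS

A *duel* $(i,j,k)$ *at scale $\varepsilon$* turns fresh replications of $i$ and $j$ into a Brownian motion. Interpolate the partial sums of their $k$th coordinates with independent Brownian bridges. This gives independent processes $B_j(m)=\mu_{jk}m+\sigma_{jk}W_j(m)$ and $B_i(m)=\mu_{ik}m+\sigma_{ik}W_i(m)$. With $\sigma=\sigma_{ik}+\sigma_{jk}$, put

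$$X_t=\frac{\varepsilon}{\sigma_{jk}}B_j\Big(\frac{\sigma_{jk}t}{\sigma\varepsilon^2}\Big)-\frac{\varepsilon}{\sigma_{ik}}B_i\Big(\frac{\sigma_{ik}t}{\sigma\varepsilon^2}\Big).$$

This process has unit variance per unit time and drift $\theta/\varepsilon$. Observing it until time $t$ takes at most $t/\varepsilon^2+2$ replications.

**ALGORITHM 1: Screening followed by duels**

**Require:** a tolerance $\gamma>0$, and a sign test with $\tau\le T$ for some constant $T$, whose integrals $\bar e=\int e$ and $\bar s=\int s$ satisfy $\bar e+\bar s\le(1+\gamma)V$. Let $\eta$ be the smallest integer power of 2 that is at least $L^7\max(r/n,n^{-1/2})$.

1. *Initialize.* Mark every system undecided, and give it a list of all other systems.
2. *Screen.* For $t=1,1/2,\dots,\eta$, take $\lceil L^4/t^2\rceil$ fresh replications of every system that is undecided or is listed by an undecided system. Compute estimates $\hat m_{ij}$ from these sample means. For each undecided $j$:
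   - If $\hat m_{ij}>t$ for a listed $i$, declare $j$ non-Pareto.
   - Otherwise, delete from its list each $i$ with $\hat m_{ij}<-t$, and declare $j$ Pareto if the list is empty.
3. *Pair.* For each undecided $j$, form the duel $(i,j,k)$ in which the listed system $i$ maximizes $\hat m_{ij}$ and $k$ attains the minimum defining $\hat m_{ij}$. Let $\hat\theta$ be the last round's estimate of $\theta$.
4. *If $n<r^2$:* put $t_1=\eta/(5\sqrt{c_b})$ and $\hat\Lambda=\#\{\text{duels with }|\hat\theta|\le t_1\}/(2t_1)$. Let $\varepsilon$ be the smallest integer power of $1+\gamma$ that is at least $(1+\gamma)\bar s\hat\Lambda/n$. Run the sign test on every duel at scale $\varepsilon$.
5. *If $n\ge r^2$:* divide the remaining budget equally among the duels. Run a duel that has $m$ replications at scale 1 until time $m-2$, and report the sign of $X$.
6. *Return.* Declare an undecided $j$ Pareto exactly when its duel reports a negative sign. If the budget runs out or a step is undefined, stop and classify the undecided systems arbitrarily.

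The algorithm uses neither $f$ nor the correlations.

**Theorem 5.1.** *Let Assumptions 1–3 hold, fix $\gamma>0$, and let $n=r^{\beta+o(1)}$. The expected number of systems misclassified by Algorithm 1 is at most*

1. *$(1+o(1))(1+\gamma)^4V^2H^2r^2/n$ if $1+1/d<\beta<2$;*
2. *$(1+o(1))\sqrt{8/\pi}\,Hr/\sqrt n$ if $\beta>2$.*

## 6 COMPARISON WITH STATIC ALLOCATIONS

The *score* of a non-Pareto system $j$ is

$$S_j=\inf\big\{\tfrac12(z-\mu_j)^\top\Sigma_j^{-1}(z-\mu_j):\text{ no } i\in\mathcal P\text{ has }\mu_i\le z\big\}.$$

For $d=2$, this is the score of Feldman and Hunter [2018]. By a *static SCORE allocation* we mean any rule that computes its sample sizes from the true parameters, samples every system at least once, and gives each non-Pareto $j$ at most

$$\max\Big(n_0,\ \Big\lceil nS_j^{-1}\Big/\sum_{j'\notin\mathcal P}S_{j'}^{-1}\Big\rceil\Big)$$

replications, for a fixed $n_0\ge1$. It returns the Pareto set of the sample means.

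**Proposition 6.1.** *Let Assumptions 1–3 hold, and let $n=r^{\beta+o(1)}$.*

1. *With deterministic sample sizes, every decision rule misclassifies at least $r^{\min\{1-1/d,\,(3-\beta)/2\}-o(1)}$ systems in expectation.*
2. *If $\beta<2$, a static SCORE allocation falsely excludes $(1-o(1))\,\mathbf E\,\#\mathcal P$ systems in expectation.*

Part 2 holds because the allocation spends its budget on ties that no procedure could resolve. It makes no claim about sequential implementations that estimate the scores.

## 7 CONCLUDING REMARKS

A growing Pareto set leads to a tractable limit once errors are counted and the budget grows with the number of systems. Under Assumptions 1–3, in the two ranges where we obtain sharp constants, the front, the density, and the covariances enter the optimal risk through the single number $H$.

We have not determined constants for $\beta\le1+1/d$ or $\beta=2$, and we know no closed form for $V$. Our proofs do not cover unbounded densities, unknown covariances, or non-normal outputs. The logarithmic factors in Algorithm 1 were chosen to simplify the proofs and would need tuning in practice.

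## APPENDICES

We use three standard inequalities. For probability measures $P,P'$ with Kullback–Leibler divergence $\mathrm{KL}$ and any event $A$, Pinsker's inequality is $|P(A)-P'(A)|\le\sqrt{\mathrm{KL}/2}$, and the Bretagnolle–Huber inequality is $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}}$ [Lattimore and Szepesvári 2020, Chapter 14]. If $Y$ is a square-integrable function of independent variables and $Y^{(m)}$ does not depend on the $m$th one, the Efron–Stein inequality gives $\operatorname{Var}Y\le\sum_m\mathbf E(Y-Y^{(m)})^2$ [Boucheron et al. 2013, Theorem 3.1].

All counts below are polynomial in $r$, so the failure of a w.o.p. event contributes negligibly to their expectations.

## A PROOF OF PROPOSITION 2.1

**The ball.** Translation and scaling change only constants, so let $K$ be the unit ball. For $x\in U$, choose $z_0\in K$ with $z_0\le x-u(x)\mathbf 1$. The map $z\mapsto(z+z_0)/2$ sends $K\cap\{z\le x+u(x)\mathbf 1\}$ into $K\cap\{z\le x\}$. This gives (a) with $C=2^d\max_Kf/\min_Kf$.

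For (b), let $x\in K$ have $u(x)\le\delta$. Suppose first that $x\le-\sqrt d\,\delta\mathbf 1$, and put $q=x-u(x)\mathbf 1$. Every nonpositive point of $U$ lies in $K$. Hence $q\in\Gamma$, $\|q\|_2=1$, and (R1) holds.

For $z\in K$ we have $\sum_l|q_l|(z_l-q_l)\ge0$. Therefore $m=\max_l(z_l-q_l)$ is nonnegative, and $|q_k|(q_k-z_k)\le\sqrt d\,m$ for each $k$. Thus $|z-q|\le m/\delta$, which is (R2).

Suppose instead that $x_k>-\sqrt d\,\delta$ for some $k$, and let $x^-=\min(x,0)$ coordinatewise. Since $u(x)\ge u(x^-)\ge(1-\|x^-\|_2)/\sqrt d$, we get $\|x^-\|_2\ge1-\sqrt d\,\delta$ and $\|x-x^-\|_2^2\le2\sqrt d\,\delta$. So $x$ is within $O(\sqrt\delta)$ of the $(d-2)$-sphere $\{\|z\|_2=1,\ z_k=0\}$. The diagonals through such points have volume $O(\sqrt\delta)$, which proves (b).

**The planar region.** Here $\Gamma$ is the graph of $g$, and $\partial U$ consists of $\Gamma$ and two axis-parallel rays. The slope bounds give (R2) with constant $1/b$ on all of $\Gamma$. Condition (R1) holds at distance $C\delta$ or more from the two endpoints. Thus (b) holds with $a=1$. The slope bounds also give $c\min(u(x),1)^2\le F(x)\le C\min(u(x),1)^2$ on $U$, which implies (a).

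In both cases $\Gamma$ has positive surface area. ∎

## B PROOF OF LEMMA 3.1

The divergence between drifts $\theta$ and $-\theta$ up to time $\tau$ is $2\theta^2s(\theta)$. By the Bretagnolle–Huber inequality,

$$e(\theta)+e(-\theta)\ge\tfrac12e^{-2\theta^2s(\theta)}\ge\tfrac12-\theta^2s(\theta).$$

Integrating over $(0,1]$ gives $V\ge1/2$. The same inequality shows that $\int s=0$ forces $\int e=\infty$.

Truncating a test at time $T$ does not increase $s$, and increases $e$ by at most $s/T$. Hence bounded tests suffice.

Clearly $V_M\le\min(V,2M)$. For a reverse bound, let $M\ge2$ and $t_\theta=(2/|\theta|)^{5/3}$, and consider the following test. Until time $t_M$, stop at the first $t>0$ with $|X_t|\ge t^{2/5}$ and report the sign of $X_t$. If this has not happened by $t_M$, apply to the later increments a nearly optimal test for $V_M$, truncated at time $M$.

The variable $A=\sup_{0<t\le1}|W_t|/t^{2/5}$ has finite moments of all orders. By Brownian scaling, the event $E_t=\{\sup_{0<w\le t}|W_w|/w^{2/5}\ge1\}$ has probability $\mathbf P\{A\ge t^{-1/10}\}\le Ct^2$.

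Let $t'_\theta=\min(t_\theta,t_M)$. Outside $E_{t'_\theta}$, the first phase does not stop with the wrong sign by time $t'_\theta$. If also $|\theta|\ge M$, it does stop by that time, because $|\theta|t_\theta=2t_\theta^{2/5}$. So the total risk exceeds the risk of the truncated test on $[-M,M]$ by at most

$$\int_{\mathbb R}\big[t'_\theta+C(M+2)(t'_\theta)^2\big]\,d\theta=O(M^{-2/3}).$$

Thus $V\le(1+1/M)V_M+O(M^{-2/3})$, which proves the remaining claims. ∎

## C PROOF OF LEMMA 4.1

**Part 1.** Moving $\mu_j$ by $w\mathbf 1$ adds $w$ to $D_j$. Given any nonempty set of other systems, the positions that make $j$ $t$-ambiguous relative to that set therefore meet each diagonal in a segment of length $O(t)$. Those on $Z$ have probability $O(t\operatorname{vol}(Z))$. This bounds the expectation.

For the tail, let $N$ be the count, and color the systems red or blue by independent fair coins. Let $N'$ count the blue systems on $Z$ that are $t$-ambiguous relative to the red systems alone. A system $j$ counted by $N$ is counted by $N'$ whenever it is blue and a fixed maximizer in $D_j$ is red. Hence $N\le4\,\mathbf E[N'\mid\mu_1,\dots,\mu_r]$.

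Given the colors and the red means, $N'$ is binomial with mean $O(rt\operatorname{vol}(Z))$. Jensen's inequality gives

$$\mathbf Ee^{N/4}\le\mathbf Ee^{N'}\le e^{Crt\operatorname{vol}(Z)},$$

and Markov's inequality finishes the proof.

**Part 2.** The set $\{x\in K:u(x)\le4t\}$ has probability $O(t)$, so it contains $O(rt+L^2)$ means w.o.p. This accounts for all $t$-rivals of systems of depth at most $3t$.

If $u(\mu_j)>3t$, Assumption 3(a) gives $F(\mu_j+t\mathbf 1)\le CF(\mu_j-t\mathbf 1)$. Condition on $\mu_j$. If $(r-1)F(\mu_j-t\mathbf 1)\ge L^2$, then $D_j>t$ except with probability $e^{-L^2}$. Otherwise, the number of $t$-rivals of $j$ is binomial with mean $O(L^2)$, and so is $O(L^2)$ w.o.p.

A union bound shows that, w.o.p., each $t$-ambiguous system of depth above $3t$ has $O(L^2)$ $t$-rivals. Now apply Part 1 to the diagonals that meet $K$. ∎

## D PROOF OF PROPOSITION 4.2

Set

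$$\delta=L^{-8/a},\qquad\rho=2Lr^{-1/d},\qquad\rho_1=12\rho/\delta,\qquad\kappa=rh\rho_1^{d-1}.$$

Then $\rho_1=o(\delta)$ and $r\rho_1^d=\tilde O(1)$. Since $\zeta>1/d$, also $h=o(\rho)$ and $\kappa=O(r^{-c})$. Note that $h\ge10\eta$. If $|\theta|\le t_0$, each mean in (1) is within $h/10$ of its base point.

### D.1 Geometry Near the Front

Let $Z=Z_\delta$, so that $\operatorname{vol}(Z)=O(L^{-8})$. Define

$$\mathcal B_0=\{q+w\mathbf 1:q\text{ is }\delta\text{-regular},\ 0\le w\le\rho\},$$

$$\mathcal B=\{x\in U:|x-q|\le2\rho\text{ for some }\delta\text{-regular }q\}.$$

On a diagonal that meets $K$, we have $F=1$ at depth $2\operatorname{diam}K$. Iterating Assumption 3(a) therefore gives a constant $b$ such that

$$F(x)\ge c\min(u(x),1)^b\quad\text{for all }x\in U\text{ on such diagonals.} \tag{3}$$

Next,

$$F(x-h\mathbf 1)\ge cL^2/r\quad\text{if }x\in K\setminus\mathcal B_0\text{ is not on }Z. \tag{4}$$

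Indeed, if the diagonal of $x$ contains a $\delta$-regular point $q$, then the cube $[q,q+(\rho/2)\mathbf 1]$ lies in $K$ by (R1), and it lies below $x-h\mathbf 1$. Otherwise $u(x)>\delta$, and (3) applies. By (4), w.o.p. every system with $D_j\le h$ has its mean in $\mathcal B_0$ or on $Z$.

Finally,

$$x\in\mathcal B,\quad z\in U,\quad z\le x+h\mathbf 1\quad\Longrightarrow\quad z\in K\ \text{ and }\ |z-x|\le5\rho/\delta. \tag{5}$$

To see this, take $q$ as in the definition of $\mathcal B$, and $z'\in K$ with $z'\le z\le q+3\rho\mathbf 1$. By (R2), $|z'-q|\le3\rho/\delta$. Hence $|z-q|\le3\rho/\delta<\delta$, and (R1) gives $z\in K$.

It follows that $\mathcal B_0\subset\mathcal B\subset K$, that $\mathcal B$ has volume $O(\rho)$, and that $F=O(\rho_1^d)=o(1)$ on $\mathcal B$.

### D.2 The Integral over the Front

Let $G=(1-F)^{r-1}$, which is Lipschitz and nonincreasing. We claim that

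$$\int_{\mathcal B}f\cdot(-\partial_kG)\,dx\ \longrightarrow\ \int_\Gamma f\,\nu_k\,dS. \tag{6}$$

We have $0\le-\partial_kG\le-\sum_l\partial_lG$, and the last expression is the rate of decrease of $G$ along diagonals. The total decrease on a diagonal is at most one, so the points of $K$ on $Z$ contribute $O(L^{-8})$ to the integral. On the rest of $K\setminus\mathcal B_0$, (4) gives $G\le e^{-cL^2}$, so that set contributes $O(e^{-cL^2})$. It thus suffices to prove (6) with $K$ in place of $\mathcal B$.

Assumption 3(a) implies $F>0$ wherever $u>0$. Hence $1-G\to\mathbb I_U$ boundedly and almost everywhere. By the Gauss–Green formula, the nonnegative measures $-\partial_kG\,dx$ converge as distributions, and therefore vaguely, to $\nu_k\,dS$ on $\partial U$. Since $f$ is upper semicontinuous with compact support, the limit superior in (6) is at most the right side.

For the limit inferior, let $O$ be the union of the open balls $\{|z-q|<\delta'\}$ over all $0<\delta'\le1$ and all $\delta'$-regular $q$. Then $O\cap U\subset K$. By Assumption 3(b), $O$ contains almost all of $\Gamma$.

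Let $\tilde f\ge0$ be a continuous extension of $f|_K$. The function $\tilde f\,\mathbb I_O$ is lower semicontinuous and is at most $f$ on $U$, while $\partial_kG=0$ outside $U$. Vague convergence applied to this function gives the matching lower bound.

### D.3 Definition of Ties and Proof of Part 1

Define the *cross* of the base points by

$$\mathcal C(x,y)=\{z:|z-x|\le\rho_1,\text{ and }|z_l-x_l|\le h\text{ or }|z_l-y_l|\le h\text{ for some }l\}.$$

It has probability $O(\kappa/r)$. Call $(i,j,k)$ a *tie* if $|\theta|\le t_0$ and

- (T1) $x\in\mathcal B$, $u(y)\ge h$, and $y_l\le x_l-h$ for all $l\ne k$;
- (T2) no third system has its mean in $\{z\le x\}\cup\mathcal C(x,y)$.

By (5) and (T2), every third system exceeds $x_l+h$ in some coordinate $l$. Both $\mu_i$ and $\mu_j$ are at most $x+0.1h\mathbf 1$. With (T1), this gives the stated margins, as well as

$$D_i\le-0.8h,\qquad D_j=\mu_{jk}-\mu_{ik},\qquad |D_j|\le0.2h.$$

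Now let $(i',j',k')$ be another tie, so that $\mu_{i'}\le\mu_{j'}+0.2h\mathbf 1$. If $j'\in\{i,j\}$, then $\mu_{i'}\le x+h\mathbf 1$, and so $i'\in\{i,j\}$. The margins then force $(i',j',k')=(i,j,k)$. The case $j\in\{i',j'\}$ is symmetric.

The only remaining overlap has $i'=i$, with $j'$ a third system. Then $|\mu_{j'k'}-y_{k'}|\le0.3h$. Applying (5) to both ties gives $|\mu_{j'}-x|\le10\rho/\delta+h\le\rho_1$. So $\mu_{j'}\in\mathcal C(x,y)$, contrary to (T2).

### D.4 Proof of Part 2

Conditions (T1) and (T2) are $\mathcal G_{ijk}$-measurable. Write $y_{-k}$ for $y$ without its $k$th coordinate. Given the covariances, the map $(x,y_{-k},\theta)\mapsto(\mu_j,\mu_i)$ is linear with Jacobian $\sigma_{ik}+\sigma_{jk}$.

Under (T1) and $|\theta|\le t_0$, the points $x,y,\mu_i,\mu_j$ have positive depth, so they lie in $K$ by (5). Uniform continuity and positivity of $f$ on $K$ give $f(\mu_j)f(\mu_i)=(1+o(1))f(x)f(y)$ uniformly. This proves the claim about the conditional density.

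Given $x$ and $y$, condition (T2) has probability

$$(1-F(x)-O(\kappa/r))^{r-2}=(1+o(1))(1-F(x))^{r-2}.$$

The expected number of ties on objective $k$ is therefore $(1+o(1))\cdot2t_0\cdot2\mathbf E[\sigma_{1k}]\cdot I_k$, where

$$I_k=r(r-1)\iint_{\text{(T1)}}f(x)f(y)(1-F(x))^{r-2}\,dy_{-k}\,dx.$$

Enlarge the domain to $\{x\in\mathcal B,\ y_{-k}\le x_{-k}\}$. By (5), only $|y-x|\le\rho_1$ contributes. The added part with some $x_l-y_l<h$, $l\ne k$, has measure $O(\rho h\rho_1^{d-2})$. The added part with $y\in K$ and $u(y)<h$ has measure $O(h\rho_1^{d-1})$, as one sees in the coordinates $(y,x_{-k})$. So the enlargement changes $I_k$ by $O(r\kappa)=o(r)$.

On the enlarged domain, $\int f(y)\,dy_{-k}=\partial_kF(x)$ for almost every $x$. Hence

$$I_k=r\int_{\mathcal B}f\cdot(-\partial_kG)\,dx+o(r).$$

Applying (6) and summing over $k$ gives $\mathbf E\,\#\mathcal T\sim2t_0\cdot2rH$.

### D.5 Proof of Parts 3–5

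Call $(i,j)$ a *close pair* if $u(\mu_j)\le3\rho$, $|\mu_i-\mu_j|\le\rho_1$, and $|\mu_{ik}-\mu_{jk}|\le h$ for some $k$. Every tie gives a close pair. The expected number of close pairs is $O(r^2\rho h\rho_1^{d-1})=\tilde O(r\eta)$.

**Part 3.** Lemma 4.1(1) bounds the ambiguous systems on $Z$. By (4), it remains to consider a $2\eta$-ambiguous $j$ with $\mu_j\in\mathcal B_0$. Let $i$ and $k$ attain $D_j$. Then $|\theta|\le t_0$ and $\mu_i\le\mu_j+2\eta\mathbf 1$, so $(i,j)$ is close by (5). If $(i,j,k)$ is not a tie, one of the following occurs:

- $u(\mu_i)\le2h$;
- $|\mu_{il}-\mu_{jl}|\le2h$ for some $l\ne k$;
- a third mean lies in $\mathcal C(x,y)$.

Indeed, if the first two fail, then (T1) holds. A third mean $z\le x$ must have some $z_l\ge\mu_{jl}-2\eta\ge x_l-h$, because $D_j\le2\eta$. By (5), it then lies in the cross.

The expected numbers of close pairs of these three kinds are $O(r^2h^2\rho_1^{d-1})$, $O(r^2\rho h^2\rho_1^{d-2})$, and $\tilde O(r\eta\kappa)$. Each is $O(r\eta\,r^{-c})$, which gives the bound on the expectation. If $\zeta<1$, then $L^2=o(r\eta L^{-8})$, and the probability bound follows from Lemma 4.1(1) and Markov's inequality.

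**Part 4.** Let $Y=\sum_{\mathcal T}g(\theta)$. Define $Y^{(m)}$ in the same way with system $m$ deleted and all parameters unchanged. A triple that occurs in only one of the two sums either contains $m$ or violates (T2) because of $m$. In both cases it gives a close pair with $|\mu_j-\mu_m|\le2\rho_1$. If $J_m$ counts such close pairs, then $|Y-Y^{(m)}|\le dJ_m$.

W.o.p., every ball of radius $3\rho_1$ centered at a mean contains $\tilde O(1)$ means. On this event, $\max_mJ_m=\tilde O(1)$, and $\sum_mJ_m$ is at most $\tilde O(1)$ times the number of close pairs. The Efron–Stein inequality gives $\operatorname{Var}Y=\tilde O(r\eta)$.

**Part 5.** In a tie, $D_i\le-8\eta$. Since ties are disjoint, either form of coexistence implies that some third system $j'$ is $h$-ambiguous. Then $j'$ either remains $h$-ambiguous after $i$ and $j$ are deleted, or has a coordinate within $h$ of the same coordinate of $\mu_i$ or $\mu_j$. Given $\mu_i$ and $\mu_j$, the expected number of such $j'$ is $O(rh)$. Multiplying by the expected number of close pairs proves the claim. ∎

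## E PROOF OF THEOREM 5.1

We apply Proposition 4.2 with the algorithm's $\eta$, for which $\zeta=\min(\beta-1,\beta/2)>1/d$.

### E.1 Screening

W.o.p., every sample mean in the round with resolution $t$ is within $t/L$ of the truth. Then $|\hat m_{ij}-m_{ij}|\le t/2$ for large $r$, and all screening decisions are correct. After that round, every undecided system is $2t$-ambiguous and lists only $2t$-rivals.

By Lemma 4.1(2), screening uses w.o.p.

$$O(rL^4)+\sum_tO\big(L^6(rt+L^2)/t^2\big)=O(L^6r/\eta+L^8/\eta^2)=O(n/L)$$

replications. By Lemma 4.1(1), it leaves $O(r\eta+L^2)$ duels w.o.p.

The margins in Proposition 4.2(1) have two consequences. If the system $j$ of a tie is undecided at the end, then its list is $\{i\}$ and its duel is that tie. Also, a tie with $|\mu_{jk}-\mu_{ik}|\le\eta/2$ is never decided by screening. This includes every tie with $|\theta|\le t_1$. The duels that are not ties are bounded by Proposition 4.2(3).

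### E.2 The Case $1+1/d<\beta<2$

Here $r\eta=\Theta(L^7r^2/n)$ grows as a positive power of $r$. We may discard events of probability $O(r^{-c})$, since they contribute $O(r\eta\,r^{-c})=o(r^2/n)$ expected errors.

Each duel has $|\hat\theta-\theta|\le Ct_1/L$. Apply (2), Proposition 4.2(4), and Chebyshev's inequality to the indicators of $\{|\theta|\le(1\pm C/L)t_1\}$. Together with Proposition 4.2(3), this gives $\hat\Lambda=(1+o(1))\Lambda$ outside an event of probability $O(r^{-c})$. Then $\varepsilon$ takes one of at most two deterministic values, and

$$(1+\gamma)(1-o(1))\le\frac{\varepsilon n}{\bar s\Lambda}\le(1+\gamma)^2(1+o(1)).$$

The functions $e$ and $s$ are bounded. The same argument, applied at both values of $\varepsilon$, shows that with probability $1-O(r^{-c})$,

$$\sum_{\mathcal T}s(\theta/\varepsilon)\le(1+o(1))\Lambda\varepsilon\bar s,\qquad\sum_{\mathcal T}e(\theta/\varepsilon)\le(1+o(1))\Lambda\varepsilon\bar e. \tag{7}$$

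Condition on the systems and the screening data, and imagine running every duel to completion. The duels are independent. Over the duels that are ties, the sum of $\tau/\varepsilon^2$ has mean at most $(1+o(1))n/(1+\gamma)$ by (7). Its variance is at most $T/\varepsilon^2$ times its mean, which is $O(n^2\cdot n/r^2)$.

The other duels cost $O(r\eta L^{-8}/\varepsilon^2)=O(n/L)$, and rounding costs $O(r\eta)=o(n)$. By Chebyshev's inequality, the budget is exceeded with probability $O(n/r^2)=O(r^{-c})$.

The duels that are not ties cause $O(r\eta L^{-8})=o(r^2/n)$ errors. By (7), the ties cause at most

$$(1+o(1))(1+\gamma)^2\Lambda^2\bar e\bar s/n$$

errors in expectation. Since $\bar e\bar s\le(\bar e+\bar s)^2/4\le(1+\gamma)^2V^2/4$ and $\Lambda=2rH$, Part 1 follows.

### E.3 The Case $\beta>2$

Now $r\eta=\Theta(L^7r/\sqrt n)=O(r^{-c})$. By Proposition 4.2(3) and (5), the expected number of duels that are not ties, or are not the only duel, is

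$$O(r\eta L^{-8})+\tilde O(r^2\eta^2)=o(r/\sqrt n).$$

A tie that is the only duel receives $(1-o(1))n$ replications. It errs with probability at most $Q((1-o(1))|\theta|\sqrt n)$. Using (2) and $\int_{\mathbb R}Q(|z|)\,dz=\sqrt{2/\pi}$, such ties cause at most $(1+o(1))\Lambda\sqrt{2/(\pi n)}$ errors in expectation. ∎

## F PROOF OF THEOREM 3.2

The upper bounds in Parts 2 and 3 follow from Theorem 5.1, by letting $\gamma\downarrow0$ and using $P^*\le R^*$. For the lower bounds, fix any procedure, and let $N_j$ be its number of replications of system $j$.

### F.1 Each Tie Induces a Sign Test

Fix $(i,j,k)$ and condition on $\mathcal G_{ijk}$. A replication $Y$ of $j$ is equivalent to the pair

$$\xi=(Y_k-x_k)/\sigma_{jk},\qquad Y-x-\xi v_j.$$

By (1), $\xi\sim N(\theta,1)$. By the choice of $v_j$, the second component is independent of $\xi$, and its law does not involve $\theta$. The same holds for system $i$ after a change of sign. Replications of third systems do not involve $\theta$.

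On a tie, the procedure's classification of $j$ is therefore a randomized sequential test of the sign of $\theta$, based on $N_i+N_j$ independent $N(\theta,1)$ observations. Multiplied by $\varepsilon$, these are increments, over intervals of length $\varepsilon^2$, of a Brownian motion with drift $\theta/\varepsilon$. If $M\varepsilon\le t_0$, Proposition 4.2(2) and the definition of $V_M$ give

$$\mathbf E\big[\mathbb I\{j\text{ misclassified}\}+\varepsilon^2(N_i+N_j)\ \big|\ (i,j,k)\in\mathcal T\big]\ge(1-o(1))\frac{\varepsilon V_M}{2t_0}. \tag{8}$$

If $N_i+N_j\le m$ always, the Neyman–Pearson lemma shows that the error probabilities at $\pm\theta$ sum to at least $2Q(|\theta|\sqrt m)$. In that case,

$$\mathbf P\{j\text{ misclassified}\mid(i,j,k)\in\mathcal T\}\ge\frac{1-o(1)}{2t_0}\int_{-t_0}^{t_0}Q(|\theta|\sqrt m)\,d\theta. \tag{9}$$

The $o(1)$ terms do not depend on the procedure.

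### F.2 Proof of Part 2

Take $\eta$ as in Algorithm 1, fix $M\ge1$, and let $\varepsilon=\Lambda V_M/(2n)$. Then $M\varepsilon\le t_0$ for large $r$. Since ties are disjoint, $\sum_{\mathcal T}(N_i+N_j)\le n$. Summing (8) over triples, weighted by their probabilities of being ties, gives

$$\mathbf E\,\#(\hat{\mathcal P}\triangle\mathcal P)\ge(1-o(1))\Lambda\varepsilon V_M-\varepsilon^2n=(1-o(1))\,V_M^2H^2r^2/n.$$

Let $M\to\infty$ and apply Lemma 3.1.

### F.3 Proof of Part 3

Take $\eta$ as in Algorithm 1, so that $t_0\sqrt n\to\infty$. By (9) with $m=n$, the expected number of ties whose system $j$ is misclassified is at least $(1-o(1))\Lambda\sqrt{2/(\pi n)}$.

By Proposition 4.2(5), configurations with two or more ties contribute only $\tilde O(r^2\eta^2)=o(r/\sqrt n)$ to this expectation. The remaining contribution is at most $\mathbf P\{\hat{\mathcal P}\ne\mathcal P\}$. This bounds $P^*$, and hence $R^*$, from below.

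### F.4 Proof of Part 1

Partition $\mathbb R^d$ into cubes of side $r^{-1/d}$, and group them into chains of translates along $\mathbf 1$. There are $O(r^{1-1/d})$ chains that meet $K$. Only the lowest occupied cube of a chain can contain Pareto means, and w.o.p. every cube contains at most $L^2$ means. Hence $\#\mathcal P=\tilde O(r^{1-1/d})$ w.o.p. Returning the empty set gives

$$R^*\le\mathbf E\,\#\mathcal P=\tilde O(r^{1-1/d}).$$

Conversely, $R^*$ is nonincreasing in $n$. By Part 2, $R^*\ge r^{2-\beta'-o(1)}$ for every $\beta'\in(1+1/d,2)$. Let $\beta'\downarrow1+1/d$.

### F.5 Proof of Part 4

Take $\eta=r^{-\zeta}$ with $\max(\beta/2,1/d)<\zeta<1$. Then $t_0\sqrt n\to0$ and $\mathbf E\,\#\mathcal T\to\infty$. By Proposition 4.2(4), $\#\mathcal T\ge\frac12\mathbf E\,\#\mathcal T$ with probability tending to one.

Write $\mu$ for the whole configuration, and let $\varphi(\mu)=\mathbf P_\mu\{\hat{\mathcal P}=\mathcal P(\mu)\}$. For a tie $\alpha$, let $\mu^\alpha$ be obtained by replacing its $\theta$ with $-\theta$ in (1). By §F.1, the divergence between the data under $\mu^\alpha$ and under $\mu$ is at most $2nt_0^2$. Proposition 4.2(2) and Pinsker's inequality give

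$$\mathbf E[\#\mathcal T\,\varphi(\mu)]=(1+o(1))\,\mathbf E\sum_{\alpha\in\mathcal T}\varphi(\mu^\alpha)\le(1+o(1))\,\mathbf E\sum_{\alpha\in\mathcal T}\Big[\mathbf P_\mu\{\hat{\mathcal P}=\mathcal P(\mu^\alpha)\}+t_0\sqrt n\Big].$$

The reflection changes the status of its own system $j$. It moves two means by at most $0.2h$, so by Proposition 4.2(1) it preserves the status of the system $j$ of every other tie. The sets $\mathcal P(\mu^\alpha)$ are therefore distinct, and the probabilities in the last sum add to at most one. Consequently,

$$\mathbf E\varphi(\mu)\le o(1)+(2+o(1))\big(1/\mathbf E\,\#\mathcal T+t_0\sqrt n\big)\to0.\qquad∎$$

## G PROOF OF PROPOSITION 6.1

**Part 1.** At least half of the systems receive at most $2n/r$ replications. Take $\eta=r^{-\zeta}$ with $\zeta>1/d$. By exchangeability, the expected number of ties within that group is at least $(\frac14-o(1))\mathbf E\,\#\mathcal T$. By (9) with $m=4n/r$, the expected number of errors is at least $cr\min(t_0,\sqrt{r/n})$. Let $\zeta\downarrow1/d$.

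**Part 2.** Take $\eta$ as in §F.5. By (2) and Proposition 4.2(4), with probability $1-O(r^{-c})$ there is a tie with $\theta>0$. Its system $j$ has $S_j=O(\eta^2)$. On this event, $n/\sum_{j'\notin\mathcal P}S_{j'}^{-1}=O(n\eta^2)\to0$.

Fix $u_0>0$ with $\mathbf P\{u(\mu_1)\ge2u_0\}>0$. W.o.p., at least $cr$ systems have depth at least $2u_0$. By (3), w.o.p. each of them has $D_j\ge u_0$, and hence $S_j\ge u_0^2/(2c_b)$. These systems receive at most $n_0$ replications each.

Given the true parameters, each of them independently has probability at least $e^{-C\sqrt L}$ of a sample mean below $-L^{1/4}\mathbf 1$. W.o.p. one of them has such a sample mean. Each Pareto system has a sample mean above $-L^{1/4}\mathbf 1$ with conditional probability $1-o(1)$, uniformly, and is then excluded.

By §F.4, the exceptional events account for $\tilde O(r^{1-1/d-c})=o(\mathbf E\,\#\mathcal P)$ Pareto systems in expectation. ∎
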